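# Average performance of uncorrected economic model predictive control for periodic operation of smooth sampled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic model predictive control (MPC) can miss an optimal periodic orbit for arbitrarily long horizons, even if each prediction must end on that orbit. We ask what remains of this pitfall when the model is obtained by sampling a smooth plant. We consider time-invariant input-affine plants with a smooth cost that is convex in the input. We assume quadratic strict dissipativity with respect to an orbit in the interior of the constraints, together with controllability and reachability conditions. For every uniformly reachable terminal condition, including none, the undiscounted one-step scheme with sampling time $h$ and horizon $N$ has average loss $O(h^2+(Nh)^{-2})$ as $h\to0$ and $Nh\to\infty$. If the predictions leave the orbit with a single asymptotic phase, the loss equals $\chi h^2+\Lambda(Nh)/(Nh)^2$ to leading order. No piecewise constant input avoids the first term. The function $\Lambda$ is explicit, positive and periodic, and the terminal condition only shifts its argument. Its mean is $\tau^4g''(\tau)/24$, where $g$ is the best average cost as a function of the period and $\tau$ is the optimal period.

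**Index Terms:** Economic MPC, periodic optimal control, sampled-data systems, average performance, phase response

## I. Introduction

Economic MPC minimizes an operating cost over a receding horizon. If a steady state is optimal, long horizons give near-optimal average performance under dissipativity and controllability conditions [3]. If a periodic orbit is optimal, this can fail [2].

*Motivation:* Köhler, Müller and Allgöwer [1, Sec. II-C] show that an artificial periodic reference does not by itself remove the failure. In their example the reference is the optimal orbit, yet the closed loop waits forever in an expensive state. They therefore correct the scheme by additional constraints or by a modified terminal cost.

The example is a graph with three states. For a sampled chemical reactor, the same paper reports that the uncorrected scheme often performs about as well as the corrected one [1, App. A]. Does the pitfall occur for a sampled smooth plant, and how much does it cost?

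*Related Work:* Existing guarantees for periodic operation rely on tailored terminal conditions [1], [4], [5], on applying a whole period of inputs at once [2], or on discounting [6], [7]. We use none of these.

Several open-loop results are close to our tools. For Tonelli Lagrangians, normalized value functions converge in the autonomous case [8] and need not converge in the time-periodic case [9]. For hyperbolic periodic orbits, the sharp rate in the horizon length $L$ is $1/L$ [10]. A turnpike error of order $1/L$ caused by a drifting coordinate appears in [11]. Inserted into the usual MPC estimate, the rate $1/L$ would bound the average loss only by $O(1/(hL))$.

Two further ideas are borrowed. The cheapest small input that shifts an oscillator is proportional to its phase response curve, compare [12]. The cost of holding an input is governed by the derivative of the optimal input, compare [13].

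*Contribution:* Under Assumptions 1–3 below, for small $h$ and large $L=Nh$, we show the following.

a) Every closed loop approaches the optimal orbit up to $O(h+1/L)$ and loses $O(h^2+L^{-2})$ on average. This covers the uncorrected scheme of [1], with a reference period close to the optimal one, and MPC without terminal conditions.

b) If there is a single exit phase (Section III-D), we determine the loss to leading order, with no restriction on the relative size of $h$ and $1/L$. For bounded $hL$, the scheme is then strictly worse than the best sampled controller.

c) We give sufficient conditions for a single exit phase, and we show that smoothness of the cost cannot be dropped.

To our knowledge, neither near-optimality nor the size of the loss was known for these schemes.

*Outline:* Section II states the problem. Section III contains the analysis, which is summarized in Theorem 1. Section IV treats terminal conditions and interprets the constants. Section V gives an example and Section VI concludes.

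*Notation:* We write $\mathbb T=\mathbb R/\tau\mathbb Z$. Constants $C$ may change between occurrences and do not depend on $h$, $N$, the initial state or the choice of minimizers. We write $a\asymp b$ if $a/C\le b\le Ca$.

## II. Economic MPC for a sampled plant

### A. Problem setup

Consider
$$\dot x=f(x,u)=f_0(x)+G(x)u \tag{1}$$
with compact constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U$, where $\mathbb U$ is convex. The dynamics and the cost $\ell(x,u)$ are smooth, and $\ell$ is convex in $u$. A trajectory is *admissible* if it stays in $\mathbb X\times\mathbb U$. It is *held* if it is admissible and consists of steps of length $h$ with constant input.

At each sampling instant, the controller solves
$$\min\ \int_0^L\ell(x,u)\,dt+F(x(L)),\qquad L=Nh, \tag{2}$$
over held trajectories from the measured state. It applies the first step of any minimizer $(x^*,u^*)$. This is ordinary discrete-time economic MPC for the exact discretization of (1). The closed-loop average cost is
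$$\overline J_{cl}=\limsup_{t\to\infty}\frac1t\int_0^t\ell .$$

Let $(\bar x,\bar u)$ be a smooth $\tau$-periodic trajectory with average cost $\ell^*$. Denote its image by $\Pi$ and the image of $\bar x$ by $\Gamma$. Let $\rho(x,u)$ be the distance to $\Pi$ and $d(x)$ the distance to $\Gamma$.

**Assumption 1.** The orbit $\Pi$ lies in the interior of $\mathbb X\times\mathbb U$, and $\bar x:\mathbb T\to\mathbb R^n$ is an embedding. There are $a>0$ and a continuous function $\lambda$ on $\mathbb X$, smooth near $\Gamma$, such that every admissible trajectory satisfies
$$E(s,t):=\int_s^t(\ell-\ell^*)+\lambda(x(s))-\lambda(x(t))\ \ge\ a\int_s^t\rho^2 . \tag{3}$$

**Assumption 2.** For some $D_0<\tau$, the linearization along the orbit is controllable on every interval of length $D_0$. For small $h$, every $x\in\mathbb X$ can be steered to $\Gamma$ by a held trajectory of uniformly bounded duration.

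**Assumption 3.** The terminal cost $F:\mathbb X\to[0,\infty]$ is lower semicontinuous and may depend on $h$ and $N$. For a fixed constant $C_F$, some held trajectory of duration at most $C_F$ leads from $\Gamma$ to a point with $F\le C_F$.

We call $E$ the rotated cost. Problem (2) is equivalent to minimizing $E(0,L)+(F+\lambda)(x(L))$. Throughout,
$$\epsilon:=h+1/L$$
is sufficiently small. Limits and $o(\cdot)$ refer to an arbitrary sequence of schemes $(h,N,F)$ with $\epsilon\to0$.

### B. Existing methods

The choice $F=0$ gives MPC without terminal conditions.

To include artificial references, let $\mathcal Z_T$ be the set of held periodic trajectories with $T$ steps. They may be subject to tighter closed constraints that contain $\Pi$ in their interior. Let $J_T(r)$ be the integral of $\ell$ over one period of $r\in\mathcal Z_T$, and let $J_T^*$ be its minimum. For a fixed continuous $F_0\ge0$ and a weight $\beta\in(0,\infty]$, set
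$$F(x)=F_0(x)+\beta\min\{J_T(r)-J_T^*:\ r\in\mathcal Z_T,\ x_r(0)=x\}, \tag{4}$$
with $\min\emptyset=\infty$ and $\infty\cdot0=0$. The uncorrected scheme of [1, Sec. II-C] has $F_0=0$ and $\beta=1$. For $\beta=\infty$, the prediction must end somewhere on an optimal $T$-periodic orbit.

### C. Pitfalls: a free terminal phase

Informally, the optimizer prefers to end where $F+\lambda$ is small, and it shifts its phase to get there. In the graph example of [1], this shift is a single expensive step, which the closed loop repeats forever.

A smooth plant can spread a shift $\phi$ over the whole horizon, using an input deviation of order $\phi/L$. As the horizon recedes, the desired shift runs repeatedly through $[-\tau/2,\tau/2]$. The closed loop is therefore driven by a small sawtooth signal that never dies out. We now compute its cost.

## III. Closed-loop analysis

Assumptions 1–3 hold throughout this section. Times at which trajectories are cut are rounded to sampling instants without further mention.

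### A. Phase coordinates and steering

Near $\Gamma$, define $\tilde\ell=\ell-\ell^*-\nabla\lambda^\top f$. By (3), this function is at least $a\rho^2$. Its integral around the orbit is zero, so it has an interior minimum on $\Pi$. Hence
$$a\rho^2\le\tilde\ell\le C\rho^2,\qquad|\nabla\tilde\ell|\le C\rho. \tag{5}$$

The normal bundle of $\Gamma$ is trivial. A tube around $\Gamma$ therefore has smooth coordinates $(\vartheta,z)\in\mathbb T\times\mathbb R^{n-1}$ in which $\bar x(s)=(s,0)$. With $w=u-\bar u(\vartheta)$, Taylor expansion gives
$$\dot z=A_0z+B_0w+O_2,\qquad\dot\vartheta=1+a_0^\top z+b_0^\top w+O_2,$$
$$\tilde\ell=\tfrac12z^\top Qz+z^\top Yw+\tfrac12w^\top Rw+O_3 .$$
The coefficients are periodic in $\vartheta$, and $O_k$ denotes a smooth remainder that vanishes to order $k$ on $\Pi$. The quadratic form is positive definite by (5), and $R=\ell_{uu}$ on $\Pi$. The pair $(A_0,B_0)$ is controllable by Assumption 2.

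Under these two conditions, the periodic Riccati equation
$$-P'=A_0^\top P+PA_0+Q-K^\top RK,\qquad K=-R^{-1}(B_0^\top P+Y^\top),$$
has a periodic solution for which $A=A_0+B_0K$ is exponentially stable [14]. Let $\zeta$ be the periodic solution of $\zeta'=-A^\top\zeta-a_0-K^\top b_0$. Define
$$\theta=\vartheta+\zeta^\top z,\qquad v=R^{1/2}(w-Kz),\qquad\hat\ell=\tilde\ell+\tfrac{d}{dt}\big(\tfrac12z^\top Pz\big).$$

Then $(\theta,z)$ are coordinates on a closed tube $\mathcal N\subset\operatorname{int}\mathbb X$, with $|z|\asymp d$ and $|z|+|v|\asymp\rho$. Differentiating and completing the square gives
$$\dot z=A(\theta)z+B(\theta)v+O_2,\qquad\dot\theta=1+b(\theta)^\top v+O_2,\qquad\hat\ell=\tfrac12|v|^2+O_3, \tag{6}$$
where $B=B_0R^{-1/2}$ and $b=R^{-1/2}(b_0+B_0^\top\zeta)$. The vector $b$ is the phase response curve of the orbit under the feedback $v=0$. It is not identically zero, since otherwise the linearization could not change $\theta-t$.

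While $u$ is constant, we have
$$\dot v=-\omega(\theta)+O(\rho),\qquad\omega:=R^{1/2}\bar u'. \tag{7}$$
Let $P_0\succ0$ be the periodic solution of $P_0'+A^\top P_0+P_0A=-I$. The function $W=z^\top P_0(\theta)z$ satisfies
$$\dot W\le-|z|^2+C|z|\,(|v|+|z|^2). \tag{8}$$
The result will be expressed through
$$m(\theta)=|b(\theta)|^2,\qquad\bar m=\frac1\tau\int_0^\tau m>0,\qquad\chi=\frac1{24\tau}\int_0^\tau\bar u'^\top R\,\bar u' . \tag{9}$$

**Lemma 1.** Every admissible trajectory satisfies
$$\max_{[s,t]}d^2\le C\big(1+(t-s)^{-1}\big)E(s,t).$$
If it stays in $\mathcal N$, its *slip* $\sigma(s,t):=\int_s^t(\dot\theta-1)$ satisfies $\sigma(s,t)^2\le C(t-s)E(s,t)$.

*Proof.* Truncate $|z|$ at a small constant and extend it by this constant outside $\mathcal N$. The resulting function satisfies $\tilde d\asymp d$ and $|\frac{d}{dt}\tilde d|\le C\rho$. The maximum of $\tilde d^2$ is at most its mean plus its total variation, so (3) gives the first claim. The second follows from $|\dot\theta-1|\le C\rho$ and the Cauchy–Schwarz inequality. ∎

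For $x'\in\mathcal N$, define the *mismatch* $\Delta=\operatorname{dist}(\theta(x)+D,\theta(x'))\le\tau/2$. We set $\Delta=0$ if $x\notin\mathcal N$.

**Lemma 2.** There are $\alpha_0,\alpha_1,D_1>0$ with the following properties.

(a) Suppose a held trajectory of duration $D\in[D_0,2\tau]$ stays within $\alpha_0$ of a time shift of $(\bar x,\bar u)$. Move its end points by at most $\alpha\le\alpha_0$. Then a held trajectory of the same duration joins the new end points and is uniformly within $C\alpha$ of the old one.

(b) Let $x\in\mathbb X$, $d(x')\le\alpha_1$, and $D\in h\mathbb N$ with $D\ge D_1$. Then a held trajectory of duration $D$ joins $x$ to $x'$ with
$$E\le C\big(d(x)^2+d(x')^2+\Delta^2/D+Dh^2\big). \tag{10}$$

*Proof.* (a) Let $\Phi$ be the transition matrix of the linearization along the shifted orbit. Add to the input the held version of $G(\bar x)^\top\Phi(D,t)^\top\eta$, with $\eta\in\mathbb R^n$. The derivative of the end point with respect to $\eta$ is within $O(\alpha_0+|\eta|+h)$ of the controllability Gramian, which is uniformly positive definite. Second derivatives are uniformly bounded. The implicit function theorem gives the new trajectory, which is admissible because $\Pi$ is interior.

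(b) Holding $\bar u$ gives a trajectory within $O(h)$ of the orbit on bounded intervals. Let $D'\in[D_0,2\tau]$ and let $\alpha$ be small. By (a) and (5), points within $\alpha$ of $\bar x(s)$ and $\bar x(s+D')$ can be joined in time $D'$ at rotated cost at most $C(\alpha+h)^2$.

If $d(x)\le\alpha_1$, divide $D$ into $k\asymp D$ such pieces. Choose intermediate points on $\Gamma$ so that each piece absorbs the fraction $1/k$ of the mismatch, which is small if $D_1$ is large. Summing gives (10).

If $d(x)>\alpha_1$, first steer to $\Gamma$ by Assumption 2. The cost of this part and of the resulting mismatch is bounded, and hence at most $Cd(x)^2$. ∎

### B. Open-loop predictions

For a minimizer of (2), write $d_t=d(x^*(t))$. We first need a turnpike estimate of the type in [11] that is uniform in $h$.

**Lemma 3.** Problem (2) has a minimizer with finite cost for every $x\in\mathbb X$. There is $\mu>0$ such that every minimizer satisfies, for $0\le t\le L-1$,
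$$E(t,t+1)\le C\delta(t)^2,\qquad\delta(t):=\epsilon+d_0e^{-\mu t}+e^{-\mu(L-t)}. \tag{11}$$

*Proof.* Feasibility follows from Lemma 2(b) and Assumption 3. Existence follows from compactness and lower semicontinuity.

**Part I.** We show that
$$E(s,t)\le C\big(1+(t-s)h^2\big). \tag{12}$$
We may assume $t-s\ge D_1+C_F$. Let $t'\ge t$ be the first sampling instant with $d_{t'}\le\alpha_1$, or $t'=L$ if there is none. Optimality, (10) and Assumption 3 give $E(s,t')\le C(1+(t'-s)h^2)$. Also, $E(t,t')\ge a\alpha_1^2(t'-t)/4$. Subtracting proves (12) for small $h$.

In particular, $E(0,1/\epsilon)\le C$. The first and the last quarter of $[0,1/\epsilon]$ thus contain sampling instants with $d^2\le C\epsilon$. Applying (10) between them shows that the middle half $I$ satisfies $E(I)\le C\epsilon$.

**Part II.** For $D=t-s\in[D_1+\tau,\,3\epsilon^{-1/2}]$, we show that
$$E(s,t)\le C\big(d_s^2+d_t^2+D\epsilon^2\big). \tag{13}$$
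By (12), we may assume $d_s,d_t\le\alpha_1$. The mismatch of the end points satisfies $\Delta^2\le CD\,E(s,t)$. Indeed, this is Lemma 1 if the trajectory stays in $\mathcal N$, and otherwise $E(s,t)\ge1/C$.

Choose $\Delta'\in h\mathbb Z$ with $|\Delta'|\le\Delta$ such that the duration $D+\Delta'$ leaves a mismatch of at most $h$. Reconnect the end points with this duration. By (10), the cost is at most $C(d_s^2+d_t^2+Dh^2)$.

It remains to restore the total duration. Fix an integer $M\ge1$. For small $\epsilon$, the set $I\setminus[s,t]$ contains at least $1/(4MD\epsilon)$ disjoint intervals of length $MD$. One of them, $I'$, has $E(I')\le CMD\epsilon^2$. Reconnect its end points with duration $MD-\Delta'$. By Lemma 1 and (10), this costs at most
$$C\Big(E(I')+\frac{\Delta^2}{MD}+MDh^2\Big)\le CMD\epsilon^2+\frac CM E(s,t),$$
with $C$ independent of $M$.

Since the plant is time-invariant, the pieces form a held trajectory of duration $L$ with the original end points. Optimality and the choice $M\ge2C$ give (13).

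**Part III.** We use hole filling [15]. Fix $t$. Let $s_j=t-j$ if $t-j\ge1$ and $s_j=0$ otherwise, and set $E_j=E(s_j,t+j)$. Lemma 1 bounds $d_{t+j}^2$ by $C(E_{j+1}-E_j)$. The same bound holds for $d_{s_j}^2$ if $s_j>0$. Hence (13) gives, for some fixed $\nu<1$,
$$E_j\le\nu E_{j+1}+C\big(d_0^2\,\mathbf 1_{j>t-1}+j\epsilon^2\big)$$
whenever $\lceil D_1+\tau\rceil+1\le j<J:=\lfloor\min\{\epsilon^{-1/2},L-t\}\rfloor$.

Since $E_J\le C$, iteration yields $E(t,t+1)\le C(\nu^J+\nu^td_0^2+\epsilon^2)$. This bound is trivial if the range of $j$ is empty. Finally, $\nu^J\le C(\epsilon^2+\nu^{L-t})$, which proves (11). ∎

The closed loop applies only one short step, so an integral bound does not suffice. The next lemma describes the input pointwise. Let $\hat t$ be the midpoint of the step containing $t$, and set
$$L_0=L-\epsilon^{-1/2},\qquad L_1=L-2\epsilon^{-1/2}.$$

**Lemma 4.** There is $\alpha_2>0$ such that every minimizer with $d_0\le\alpha_2$ satisfies $\rho\le C\delta(t)$ on $[0,L_1]$. On this interval,
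$$v(t)=c(t)\,b(\theta)-(t-\hat t)\,\omega(\theta)+O(\delta(t)^2) \tag{14}$$
for a scalar function $c$ with
$$|c(t)|\le C\delta(t),\qquad|c(t)-c(s)|\le Ch^2+C\int_s^t\delta^2\quad(s\le t). \tag{15}$$

*Proof.* On $[0,L_0]$ we have $\delta(t)\asymp\epsilon+d_0e^{-\mu t}$. By Lemmas 1 and 3, the state stays in the interior of $\mathcal N$ there.

Apply the Fritz John conditions to this part of the minimizer, with fixed end points (compare [16]). They give a nonzero pair $(\xi_0,\xi(\cdot))$ with $\xi_0\ge0$ and
$$\dot\xi=-H_x,\qquad H=\xi_0\tilde\ell+\xi^\top f.$$
On each step, $(u-u^*)^\top\int H_u\,dt\ge0$ for all $u\in\mathbb U$. By convexity, $u^*$ minimizes the step integral of $H(x^*(t),\xi(t),\cdot)$ over $\mathbb U$.

**Part I.** Consider a window of length $D_0$ in $[0,L_0]$, rounded up to whole steps and starting at $s$. Put $\gamma=\delta(s)\ge h$ and $n_0=\xi_0+|\xi(s)|$. By Lemmas 1 and 3, the trajectory is within $C\gamma$ of a time shift of the orbit, uniformly for the state and in $L^2$ for the input.

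Let $\bar\xi$ solve the homogeneous adjoint equation of the linearization, with $\bar\xi(s)=\xi(s)$. Gronwall's inequality and (5) give $|\xi-\bar\xi|\le C\gamma n_0$.

On a step with interior input, $H_u$ has mean zero and Lipschitz constant $Cn_0$, so $|H_u|\le Chn_0$. The remaining steps have total length $O(\gamma^2)$, and $|H_u|\le Cn_0$ on them. Using controllability for the first inequality, we obtain
$$|\xi(s)|\le C\|G(\bar x)^\top\bar\xi\|_{L^2}\le C\|H_u\|_{L^2}+C\gamma n_0\le C\gamma n_0 .$$
For small $\gamma$, this implies $|\xi(s)|\le C\gamma\xi_0$. Thus $\xi_0>0$, and after normalizing $\xi_0=1$ we have $|\xi|\le C\delta$ on $[0,L_0]$.

On a given step, compare $u^*$ with the value of $\bar u$ at the initial phase of the step. Let $\varrho$ be the distance between these two inputs. The minimum property and (5) give $\varrho^2\le C\delta^2+C\delta\varrho$. Hence $\rho\le C\delta$. All inputs are therefore interior, and $H_u$ is $O(h)$ with mean zero on every step.

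**Part II.** Let $(q,p)$ be the components of the covector $\xi-\nabla(\frac12z^\top Pz)$ in the coordinates $(\theta,z)$. They are $O(\delta)$. By (6),
$$H=q+\tfrac12|v|^2+q\,b^\top v+p^\top(Az+Bv)+O_3, \tag{16}$$
where the remainder is of third order in $(z,v,q,p)$.

The adjoint equation involves derivatives at fixed $u$. They differ from derivatives at fixed $v$ by a smooth matrix times $H_u$. By Part I, such a term integrates to $O(h^3)$ over a whole step and to $O(h^2)$ over part of a step. Apart from these terms,
$$\dot q=O(\delta^2),\qquad\dot p=-A(\theta)^\top p+O(\delta^2).$$
This proves (15) for $c=-q$.

Since $\dot\theta=1+O(\delta)$, the Lyapunov matrix $P_0(\theta(t))$ shows that $A(\theta(t))$ is uniformly exponentially stable. Variation of constants backwards from $L_0$ gives, for $t\le L_1$ and some $\mu'>0$,
$$|p(t)|\le Ce^{-\mu'(L_0-t)}+Ch^2+C\int_t^{L_0}e^{-\mu'(s-t)}\delta(s)^2\,ds\le C\delta(t)^2 .$$
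Thus (16) gives $H_v=v-cb+O(\delta^2)$. The step mean of $H_v$ is $O(h^2)$, so the step mean of $v$ is $cb+O(\delta^2)$. Integrating (7) within the step yields (14). ∎

### C. Practical convergence

**Proposition 1.** Let Assumptions 1–3 hold and let $\epsilon$ be small. Then every closed loop satisfies
$$\limsup_{t\to\infty}\rho(x(t),u(t))\le C\epsilon,\qquad\overline J_{cl}-\ell^*\le C\epsilon^2 .$$

*Proof.* **Part I.** Let $\tilde V_N$ be the optimal value of $E(0,L)+(F+\lambda)(x(L))$. Define $\tilde V_{N-1}$ with the same $F$. We claim that
$$\tilde V_N\le\tilde V_{N-1}+Ch\epsilon\quad\text{on }\mathbb X. \tag{17}$$

Take a minimizer with $N-1$ steps. Its second half is optimal for its own horizon and, by Lemmas 1 and 3, starts with $d=O(\epsilon)$. Lemma 4 provides a window of length $\tau$ on which $\rho=O(\epsilon)$.

At the start of this window, insert one extra step with the current input. This has rotated cost $O(h\epsilon^2)$ and moves the state by $O(h)$. By Lemma 2(a), a perturbation of size $O(h)$ on the window restores its end point. Since $\nabla\tilde\ell=O(\epsilon)$ there, the cost changes by $O(h\epsilon)$. This proves (17).

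Along the closed loop, dynamic programming now gives
$$E(t,t+h)\le\tilde V_N(x(t))-\tilde V_N(x(t+h))+Ch\epsilon .$$
We sum this inequality and use that $\tilde V_N$ is bounded below. By (3), $d^2\le C\epsilon$ at some sampling instant.

**Part II.** Suppose the measured state has $d_0\le\alpha_2$. Applying (15) between the first step and $t=\epsilon^{-1/2}$ gives $|c|\le C(\epsilon+d_0^2)$ on that step. By (14), the applied input satisfies $|v|\le C(\epsilon+|z|^2)$. Hence (8) becomes
$$\dot W\le-|z|^2+C|z|(\epsilon+|z|^2).$$

A small sublevel set of $W$, chosen independently of $\epsilon$, is therefore invariant for small $\epsilon$. The closed loop enters it by Part I. It follows that $\limsup(|z|+|v|)\le C\epsilon$. The cost bound follows from (5). ∎

### D. Exact average performance

By Proposition 1, only minimizers with $d_0=O(\epsilon)$ affect the average cost. For them, $\delta=O(\epsilon)$ on $[0,L_1]$.

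*Cost and slip:* Consider any held trajectory that satisfies $\rho=O(\epsilon)$, (14) and (15), with $\delta=O(\epsilon)$. On each step, the factor $t-\hat t$ has mean zero and mean square $h^2/12$. Thus (6) gives
$$\frac1h\int_{\rm step}\hat\ell=\frac12c^2m(\theta)+\frac{h^2}{24}|\omega(\theta)|^2+O(\epsilon^3),\qquad\frac1h\int_{\rm step}(\dot\theta-1)=c\,m(\theta)+O(\epsilon^2), \tag{18}$$
where $c$ and $\theta$ are evaluated at the start of the step. On an interval of length $\tau$, the function $c$ varies by $O(\epsilon^2)$ and $\dot\theta=1+O(\epsilon)$. Summing over such intervals yields
$$\begin{aligned}E(0,D)&=\frac{\bar m}2\int_0^Dc^2+\chi h^2D+O(\epsilon^2+D\epsilon^3),\\ \sigma(0,D)&=\bar m\int_0^Dc+O(\epsilon+D\epsilon^2).\end{aligned} \tag{19}$$

The next lemma shows that the optimizer takes the shorter way around the circle and spreads the shift evenly, starting with the very first step.

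**Lemma 5.** Consider minimizers with $d_0=O(\epsilon)$, and let $D\le L_1$ satisfy $\epsilon D\to\kappa\in(0,\infty)$. Then $\phi:=\sigma(0,D)$ satisfies
$$|\phi|\le\frac\tau2+o(1),\qquad c(0)=\frac{\phi}{\bar mD}+o(\epsilon).$$

*Proof.* Constants in $O(\cdot)$ may depend on $\kappa$. Let $\phi'\in[-\tau/2,\tau/2]$ be congruent to $\phi$ modulo $\tau$. Fix $\eta\in(0,1/2)$, and set $D'=(1-\eta)D$ and $c'=\phi'/(\bar mD')$.

We construct a competitor from $x^*(0)$. At each sampling instant before $D'$, choose $u$ so that $v=c'b(\theta)+\frac h2\omega(\theta)$, and hold it. By (7), $v=O(\epsilon)$. Then (8) keeps $z=O(\epsilon)$, so the trajectory is admissible. Using (7) again, it satisfies (14) with $c\equiv c'$. By (19), its slip is $\phi'+O(\epsilon)$.

Lemma 2(b) now connects it to $x^*(D)$ in the remaining time, at cost at most $C\eta Dh^2+O(\epsilon^2)$. Optimality and (19) give
$$\frac{\bar m}2\int_0^Dc^2\le\frac{\phi'^2}{2\bar m(1-\eta)D}+C\eta Dh^2+O(\epsilon^2).$$

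Let $\bar c$ be the mean of $c$ on $[0,D]$. By (19), $\bar c=\phi/(\bar mD)+O(\epsilon^2)$. Since $Dh^2=O(\epsilon)$ and $\eta$ is arbitrary,
$$\frac{\phi^2-\phi'^2}{2\bar mD}+\frac{\bar m}2\int_0^D(c-\bar c)^2\le o(\epsilon).$$
Both terms are nonnegative. The first gives the bound on $|\phi|$.

Suppose that $|c(0)-\bar c|\ge\gamma\epsilon$ along a subsequence, with fixed $\gamma>0$. By (15), $|c-\bar c|\ge\gamma\epsilon/2$ on an interval of length $\min\{D,\gamma/(C\epsilon)\}$. This contradicts $\int_0^D(c-\bar c)^2=o(\epsilon)$. ∎

*Exit phases:* A *leaving arc* is a locally uniform limit $y:(-\infty,0]\to\mathbb X$ of the tails $x^*(L+\cdot)$, along a subsequence of the schemes and for any initial states. Leaving arcs exist by the Arzelà–Ascoli theorem.

By Lemmas 1 and 3, their distance to $\Gamma$ and their slip on unit intervals decay exponentially as $t\to-\infty$. Each leaving arc therefore has an *exit phase* $\psi\in\mathbb T$, defined by
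$$y(t)-\bar x(\psi+t)\to0\quad\text{as }t\to-\infty.$$
Let $S\neq\emptyset$ be the set of all exit phases.

**Proposition 2.** Minimizers with $d_0=O(\epsilon)$ and initial phase $\theta_0$ satisfy, uniformly,
$$\frac{\operatorname{dist}(\theta_0+L,S)}{\bar mL}-o(\epsilon)\le|c(0)|\le\frac{\tau}{2\bar mL}+o(\epsilon). \tag{20}$$
If $S$ is a single point, the lower bound holds with equality up to $o(\epsilon)$.

*Proof.* It suffices to treat an arbitrary sequence of such minimizers. Passing to a subsequence, we may assume that $hL$ converges in $[0,\infty]$.

If $hL\to\infty$, Lemma 5 applies with $D=\kappa/\epsilon$ for every $\kappa$. Hence $c(0)=o(\epsilon)$. Since also $1/L=o(\epsilon)$, the claims follow.

If the limit is finite, apply Lemma 5 with $D=L_1$. This gives $c(0)=\phi/(\bar mL)+o(\epsilon)$. For large fixed $s$, Lemmas 1 and 3 show that the minimizer stays in $\mathcal N$ on $[L_1,L-s]$. Summing the slips over unit intervals gives
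$$\theta(x^*(L-s))+s=\theta_0+L+\phi+O(\epsilon^{1/2}+e^{-\mu s}).$$
Every accumulation point of $\theta_0+L+\phi$ in $\mathbb T$ is therefore an exit phase. Consequently,
$$\operatorname{dist}(\theta_0+L,S)-o(1)\le|\phi|\le\tau/2+o(1).$$
If $S=\{\psi\}$, then $\phi\equiv\psi-\theta_0-L+o(1)$ modulo $\tau$. The upper bound then forces $|\phi|=\operatorname{dist}(\theta_0+L,\psi)+o(1)$. ∎

Define
$$\Lambda(L)=\frac1{2\bar m^2\tau}\int_0^\tau m(\theta)\operatorname{dist}(\theta+L,S)^2\,d\theta. \tag{21}$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $h\to0$ and $L=Nh\to\infty$. Uniformly in the initial state and in the choice of minimizers,
$$\chi h^2+\frac{\Lambda(L)}{L^2}-o(\epsilon^2)\ \le\ \overline J_{cl}-\ell^*\ \le\ \chi h^2+\frac{\tau^2}{8\bar mL^2}+o(\epsilon^2). \tag{22}$$
If there is a single exit phase, then
$$\overline J_{cl}-\ell^*=\chi h^2+\frac{\Lambda(Nh)}{(Nh)^2}+o\Big(h^2+\frac1{(Nh)^2}\Big). \tag{23}$$
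In this case $\Lambda$ is continuous, strictly positive and $\tau$-periodic, with mean $\tau^2/(24\bar m)$.

*Proof.* By Proposition 1, each applied step is eventually the first step of a minimizer with $d_0=O(\epsilon)$. Its cost is given by (18), with $c=c(0)$ described by Proposition 2.

The functions $\ell-\ell^*$ and $\hat\ell$ differ by the time derivative of a bounded function, so they have the same average. The closed-loop phase satisfies $\dot\theta=1+O(\epsilon)$. Hence the sampled time average of a Lipschitz function of $\theta$ equals its mean over $\mathbb T$ up to $O(\epsilon)$. We apply this to $|\omega|^2$, $m$ and $m\operatorname{dist}(\cdot+L,S)^2$, whose Lipschitz constants are bounded uniformly in $L$. This gives (22) and (23).

Let $S$ be a single point. The distance in (21) then vanishes at only one phase, whereas $m>0$ on an open set. Thus $\Lambda>0$. The squared distance has mean $\tau^2/12$ with respect to $L$, which gives the mean of $\Lambda$. ∎

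## IV. Details and variations

### A. Terminal conditions

Since $\tilde\ell=0$ on $\Pi$, the storage function on the orbit is explicit:
$$\lambda(\bar x(\theta))=\lambda(\bar x(0))+\int_0^\theta\big(\ell(\bar x,\bar u)-\ell^*\big). \tag{24}$$

**Proposition 3.** Let Assumptions 1 and 2 hold.

(a) If $Th\to\tau$, then (4) satisfies Assumption 3, uniformly in $\beta$. If also $\beta\to\infty$ or $\beta=\infty$, every exit phase minimizes $(F_0+\lambda)\circ\bar x$.

(b) Let $F\ge0$ be fixed and continuous, and let $\mathbb X$ be invariant under all inputs in $\mathbb U$. Then Assumption 3 holds, and every leaving arc minimizes $E(-\infty,0)+(F+\lambda)(y(0))$ over admissible trajectories $y$ on $(-\infty,0]$. If this problem has a unique solution, there is a single exit phase.

*Proof.* (a) Lower semicontinuity follows from compactness of $\mathcal Z_T$. Lemma 2(a) closes the held version of the orbit into an element of $\mathcal Z_T$ with rotated cost $o(1)$. An optimal element therefore also has rotated cost $o(1)$. By Lemma 1, its sampled states converge to $\Gamma$ in the Hausdorff distance. At these states $F=F_0$, so Lemma 2(b) gives Assumption 3.

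Now connect $x^*(L_0)$ to one of these states near a minimizer of $F_0+\lambda$ on $\Gamma$, in the available time $\epsilon^{-1/2}$. By (10), the cost is $o(1)$. Hence
$$E(L_0,L)+(F+\lambda)(x^*(L))\le\min_\Gamma(F_0+\lambda)+o(1).$$
If $\beta\to\infty$ or $\beta=\infty$, the reference through $x^*(L)$ must have rotated cost $o(1)$, and so $d_L\to0$. The inequality then forces $E(L_0,L)\to0$ and $(F_0+\lambda)(x^*(L))\to\min_\Gamma(F_0+\lambda)$. By Lemma 1, every leaving arc equals $\bar x(\psi+\cdot)$ for a minimizing $\psi$.

(b) Assumption 3 is immediate. Let $y$ be admissible with finite cost. Then $d(y(-s))\to0$ as $s\to\infty$, by Lemma 1.

For fixed $s$, replace the input of $y$ on $[-s,0]$ by its step averages. The resulting trajectory is admissible by invariance, and its cost converges to that of $y$ on $[-s,0]$. Precede it by a connection from $x^*(L_0)$, which costs at most $Cd(y(-s))^2+o(1)$. Letting $s\to\infty$ shows that the limit superior of $E(L_0,L)+(F+\lambda)(x^*(L))$ is at most the cost of $y$.

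Along a sequence that defines a leaving arc, take a weak limit of the inputs on compact intervals. Since $f$ is affine and $\ell$ is convex in $u$, the limit is admissible and its cost is at most the limit inferior. It is therefore optimal. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $h\to0$, $Nh\to\infty$ and $Th\to\tau$. Then the uncorrected scheme, given by (4) with $F_0=0$, satisfies (22) for all weights $\beta$. It satisfies (23) if, in addition, (24) has a unique minimizer on $\mathbb T$ and either $\beta\to\infty$ or $\beta=\infty$.

*Proof.* Combine Theorem 1 with Proposition 3(a). ∎

**Remark 1.** On the orbit, the correction in [1, Lemma 5] corresponds to
$$\int_0^\tau(1-s/\tau)\,\ell(\bar x(\theta+s),\bar u(\theta+s))\,ds.$$
Its derivative in $\theta$ is $\ell^*-\ell$, so it cancels (24) up to a constant. Suppose it is implemented as $F_0$ in (4), with $\beta=\infty$ and with a fixed continuous error that has a unique minimizer on $\Gamma$. Then (23) holds, however small the error is. For long horizons, such an inexact correction merely shifts $\Lambda$.

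### B. Meaning of the constants

Let $\ell_h^*$ be the infimum of the average cost over held trajectories on $[0,\infty)$. Let $g(\tau')$ be the infimum of the average cost over admissible $\tau'$-periodic trajectories.

**Proposition 4.** Under Assumptions 1 and 2,
$$\ell_h^*=\ell^*+\chi h^2+o(h^2),\qquad g(\tau+s)=\ell^*+\frac{s^2}{2\bar m\tau^2}+o(s^2).$$

*Proof.* **Part I.** Theorem 1 with $F=0$ and $hL\to\infty$ gives the upper bound on $\ell_h^*$. For the lower bound, take $F=0$ and $L\ge1/h$, so that $\epsilon\le2h$. Apply (19) to the tail of a minimizer from time $\epsilon^{-1/2}$ on. This gives $E(0,L)\ge(\chi h^2-Ch^3)L-C$. By optimality and boundedness of $\lambda$, the same bound holds for every held trajectory. Let $L\to\infty$.

**Part II.** Under the feedback $v=0$, the curve $\Gamma$ is a hyperbolic limit cycle. It persists under $v=cb(\theta)$ for small constants $c$, with $z=O(c)$. By (6), its period is $\tau-c\bar m\tau+O(c^2)$ and its average cost is $\ell^*+\frac12\bar mc^2+O(c^3)$. The period is continuous in $c$, which gives the upper bound on $g$.

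For the lower bound, it suffices to consider $(\tau+s)$-periodic trajectories with $E=O(s^2)$ over one period. By Lemma 1, both $z$ and the slip are $O(s)$. Periodicity then forces the slip to equal $-s$.

Let $\Omega$ be the set of times with $\rho\le|s|^{1/2}$. Outside $\Omega$, the integral of $\rho$ is $O(|s|^{3/2})$, and $\hat\ell\ge-C|z|\rho$. Therefore (6) gives
$$-s=\int_\Omega b^\top v+o(s),\qquad E\ge\frac12\int_\Omega|v|^2-o(s^2).$$
The integral of $m(\theta(t))$ over the period is $\bar m\tau+o(1)$. The Cauchy–Schwarz inequality yields $E\ge s^2/(2\bar m\tau)-o(s^2)$. Dividing by $\tau+s$ completes the proof. ∎

The first term in (23) is thus the price of the hold, and the second is the price of the pitfall. With a single exit phase and bounded $hL$,
$$\overline J_{cl}-\ell_h^*=\frac{\Lambda(L)+o(1)}{L^2}>0.$$
If $hL\to\infty$, then (22) gives $\overline J_{cl}-\ell_h^*=o(h^2)$ for any set of exit phases.

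Write $g''(\tau)=1/(\bar m\tau^2)$ for the curvature in Proposition 4. With a single exit phase, the mean of $\Lambda$ is
$$\frac{\tau^4g''(\tau)}{24}.$$
The coefficient of $L^{-2}$ in the upper bound (22) is three times this value. Both can be read off a plot of the best periodic cost against the period.

### C. Nonsmooth costs

A kink in the cost can restore the full pitfall. Consider an angle $\theta$ with
$$\dot\theta=1+u,\qquad|u|\le2,\qquad\ell=|u|+2(1+u)\sin\theta,\qquad F=0.$$
Inequality (3) holds with $\ell^*=0$ and $\lambda=-2\cos\theta$. Adding an independently controlled radius with quadratic cost turns this into a planar plant.

Let $h\le1$, $L\ge2$ and $\theta_0+L\equiv\pi/2$ modulo $2\pi$. Up to a constant, the least cost of a prediction with slip $\phi$ is $|\phi|+2\sin\phi$. This is minimal at $\phi=-\pi/3$. Every nonpositive input with this integral is optimal, including one that starts with $u=-1$. With this choice of minimizer, the closed loop rests at $\theta_0$ and $\overline J_{cl}=1$, however small $h$ and however large $L$ are.

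## V. Example

Let $\dot x=u$ in $\mathbb R^2$, and let $\mathbb X=\mathbb U$ be the disc of radius $2$. With $x^\perp=(-x_2,x_1)$, set
$$\ell=\tfrac12|u-x^\perp|^2+(|x|^2-1)^2+u_1 .$$
Assumptions 1 and 2 hold with $\bar x(\theta)=(\cos\theta,\sin\theta)$, $\ell^*=0$ and $\lambda=x_1$.

In polar coordinates, the radial component of $u-x^\perp$ controls only the radius, and the angular component controls only the angle. Hence $\zeta=0$ and $m\equiv1$. Moreover, $R=I$ and $|\bar u'|=1$, so $\chi=1/24$. On the circle, $\lambda$ is minimal only at $\theta=\pi$.

For the uncorrected scheme with $\beta=\infty$ and $Th\to2\pi$, Corollary 1 gives
$$\overline J_{cl}=\Big(\frac{h^2}{24}+\frac{\pi^2}{6N^2h^2}\Big)(1+o(1)).$$
For a given number $N$ of prediction steps, the leading expression is smallest at $h=\sqrt{2\pi/N}$, where it equals $\pi/(6N)$. Sampling faster than this increases it, because the phase shift must be made in less time.

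## VI. Conclusion

Under Assumptions 1–3, the periodic pitfall of economic MPC reduces to an average loss of order at most $h^2+(Nh)^{-2}$. This requires no terminal correction, discount or multi-step implementation. With a single exit phase, the leading loss is explicit, and the terminal condition enters only through a shift of the periodic coefficient $\Lambda$.

The analysis does not cover optimal orbits that touch the constraints, and we have not verified the assumptions for the reactor in [1]. For $hL\to\infty$, the exact order of the remaining $o(h^2)$ gap to the best sampled controller is also open.
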